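# Spectral Clipping: A Robust Gradient Aggregator with Order-Optimal Sensitivity at Every Group Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The group privacy of DP-SGD is known exactly, and it is governed by the fact that $k$ examples can move a sum of clipped gradients by $k$. We show that this is a defect of the sum. Given a parameter $\lambda$, we construct a polynomial-time aggregator that returns the exact sum whenever the clipped gradients satisfy $\sum_i x_ix_i^\top\preceq\lambda I$. On *every* input, in every dimension and for all $k$ at once, adding $k$ examples moves it by at most $\min\{1.71k,\sqrt{8k\lambda}\}$. This is optimal within a factor $\sqrt8$, and it yields an explicit dominating pair under Poisson sampling.

A second aggregator needs only a bound on the covariance. It is a robust mean estimator whose global sensitivity is within a constant factor of that of the ordinary mean. We apply it to Lipschitz convex empirical risk minimization with bounded gradient covariance. In the parameter ranges that we specify, one run has order-optimal robustness to poisoning and, up to a factor $\sqrt{\log(1/\delta)}$, optimal privacy for all group sizes simultaneously.

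## 1 Introduction

DP-SGD [1] clips each gradient, sums the results and adds Gaussian noise. Mahloujifar, Sablayrolles, Cormode and Jha [19] and Ganesh [11] determined its privacy for groups of $k$ examples (see also [22]). One step with sampling rate $p$ is dominated by the pair $\mathcal N(0,\sigma^2)$, $\mathcal N(B(k,p),\sigma^2)$, where $B(k,p)$ is binomial. This cannot be improved, because the group might consist of $k$ identical gradients.

Mahloujifar et al. remark that $\sqrt{B(k,p)}$ could be used instead for a group with orthogonal gradients. A privacy guarantee cannot rest on such a promise. The algorithm would have to enforce it, as clipping enforces a bound on norms, and to do so for every subset of the data. This leads to our question: *can the aggregation step enforce square-root group sensitivity on all inputs, leave diverse gradients untouched, and keep the sensitivity to one example constant?*

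The last requirement is the difficult one. Robust statistics enforces diversity by reweighting the points until their second moment has no large eigenvalue [8]. But one new point then changes the weights of all the others, and this indirect effect can be far larger than the point itself.

**Our contributions:** We answer the question affirmatively. Throughout, write
$$\omega(k)=\min\{k,\sqrt{k\lambda}\}.$$

- We define *spectral clipping*, which chooses the weights by a log-determinant barrier. Our key lemma says that one new point moves the old weights by at most $1/(2\sqrt\lambda)$ in Euclidean norm. The weighted sum therefore has sensitivity $O(\omega(k))$ for every $k$ (Theorem 3.2). A square root of $B(k,p)$ then enters the dominating pair for all groups, with no assumption on the data (Corollary 3.3).
- We extend the construction from bounded second moment to bounded covariance (Theorem 3.4).
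- Consider Lipschitz convex losses on $n$ examples in dimension $d$, with empirical gradient covariance at most $(\lambda/n)I$. Under $(\epsilon,\delta)$-privacy for groups of size $k$, and with $j$ poisoned examples, we obtain excess empirical risk
$$O\Big(\frac{\omega(k)\sqrt{d\log(1/\delta)}}{n\epsilon}+\frac{\omega(j)}n\Big).$$
This needs $\epsilon\le1$, $n\gtrsim k\log(n/\delta)/\epsilon$, and $j/n$ below a small constant. The usual bound has $k$ and $j$ in place of $\omega(k)$ and $\omega(j)$. Under the conditions of Theorem 5.2, chiefly $\lambda\ge n/d$, no algorithm improves on this rate by more than $O(\sqrt{\log(1/\delta)})$ where it is nontrivial. The algorithm uses neither $k$ nor $j$, so one run is near-optimal for all these values together.

## 2 Preliminaries

All gradients are clipped to the unit ball of $\mathbb R^d$. Unspecified constants are absolute.

**Definition 2.1.** Vectors $x_1,\dots,x_n$ are *$\lambda$-bounded* if $\sum_i x_ix_i^\top\preceq\lambda I$. They have *scatter at most $\lambda$* if $\sum_i(x_i-\bar x)(x_i-\bar x)^\top\preceq\lambda I$, where $\bar x$ is their mean.

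Orthonormal vectors are $1$-bounded. Independent uniform unit vectors are typically $O(1+n/d)$-bounded.

**Definition 2.2.** A mechanism $M$ is *$(\epsilon,\delta,k)$-DP* if $\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$ for all events $S$ and all $k$-neighboring $D,D'$.

Up to Theorem 3.4, $k$-neighboring means that one dataset is the other with at most $k$ examples added, as in [19]. From Theorem 3.4 on, $n$ is fixed and it means that at most $k$ examples are replaced.

**Definition 2.3.** Let $H_a(P,Q)=\sup_S\,(P(S)-aQ(S))$. The pair $(P,Q)$ *dominates* $(P',Q')$ if $H_a(P',Q')\le H_a(P,Q)$ for all $a>0$. It *$k$-dominates* $M$ if it dominates $(M(D),M(D'))$ for all $k$-neighboring $D\subseteq D'$.

We use two known facts.

**Lemma 2.4 ([7]; see [11, Lemma 2.9] and [19]).** Let $Z$ be a random vector with finitely many values, and let $\|Z\|$ be stochastically dominated by $R\ge0$. Then $(\mathcal N(0,\sigma^2),\mathcal N(R,\sigma^2))$ dominates $(\mathcal N(0,\sigma^2I),\mathcal N(Z,\sigma^2I))$.

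**Lemma 2.5 ([27]).** If each step of an adaptive composition is $k$-dominated by $(P,Q)$, then $T$ steps are $k$-dominated by $(P^{\otimes T},Q^{\otimes T})$.

## 3 Optimal group sensitivity bounds

We allow each vector $x_i$ to carry a mass $a_i>0$. All masses equal $1$, except in one step of Appendix A.1. The *spectral clipping weights at level $\lambda$* are
$$w=\arg\max_{w\in(0,1]^n}\ \sum_i a_i\log w_i+\lambda\log\det A(w),\qquad A(w)=2\lambda I-\sum_i a_iw_ix_ix_i^\top,\tag{1}$$
where the maximum is over those $w$ with $A(w)\succ0$. The aggregator is
$$F(X)=\sum_i w_ix_i .$$

The objective is strictly concave. It tends to $-\infty$ when a weight tends to $0$ or $A(w)$ becomes singular. Hence the maximizer exists and is unique. By the first-order conditions, it is the unique solution of
$$A(w)\succ0,\qquad w_i=\frac1{\max\{1,s_i\}},\qquad s_i=\lambda\,x_i^\top A(w)^{-1}x_i.\tag{2}$$
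So a point is scaled down when it lies along directions that the data have nearly filled.

If $\sum_i a_ix_ix_i^\top\preceq\lambda I$, then $w=\mathbf 1$ gives $A\succeq\lambda I$ and $s_i\le\|x_i\|^2\le1$. It solves (2), so nothing is clipped.

The following lemma is the core of the paper.

**Lemma 3.1 (Stability of the weights).** Let $X'$ consist of $X$ and further vectors of total mass at most $k$. Let $w,w'$ be the weights of $X,X'$. Then
$$E:=\sum_{i\in X}a_i\frac{(w_i-w_i')^2}{w_iw_i'}\le\min\Big\{k,\frac{k^2}{4\lambda}\Big\}.$$
Since the weights are at most $1$, the same bound holds for $\sum_{i\in X}a_i(w_i-w_i')^2$.

**Proof:** Let $A,s$ and $A',s'$ be as in (2) for the two inputs. Put $B=\sum_{i\in X'\setminus X}a_iw_i'x_ix_i^\top$, so that
$$\sum_{i\in X}a_i(w_i-w_i')x_ix_i^\top=B-(A-A').$$
The map $s\mapsto\max\{1,s\}$ is nondecreasing and $1$-Lipschitz. Hence
$$\frac{(w_i-w_i')^2}{w_iw_i'}=(w_i-w_i')\Big(\frac1{w_i'}-\frac1{w_i}\Big)\le(w_i-w_i')(s_i'-s_i).$$
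Multiplying by $a_i$ and summing gives
$$E\le\lambda\operatorname{tr}\big[(A'^{-1}-A^{-1})(B-(A-A'))\big].$$

Let $c_1,\dots,c_d>0$ be the eigenvalues of $A'^{-1/2}AA'^{-1/2}$. Let $b_1,\dots,b_d\ge0$ be the diagonal entries of $A'^{-1/2}BA'^{-1/2}$ in a corresponding orthonormal eigenbasis. The last inequality becomes
$$E\le\lambda\sum_{l=1}^d\Big(1-\frac1{c_l}\Big)\big(b_l-(c_l-1)\big).$$
A term with $c_l\le1$ is nonpositive. If $c_l>1$, put $h=1-1/c_l\in(0,1)$. Then $c_l-1\ge h$, so the term is at most $hb_l-h^2\le\min\{b_l,b_l^2/4\}$.

Finally, (2) gives $w_i's_i'\le1$ for each new point, so
$$\sum_l b_l=\operatorname{tr}(A'^{-1}B)=\frac1\lambda\sum_{i\in X'\setminus X}a_iw_i's_i'\le\frac k\lambda .$$
Together with $\sum_l b_l^2\le(\sum_l b_l)^2$, this proves both bounds. ∎

**Theorem 3.2 (Main result).** Let $\lambda>0$, and let $X$ be any finite multiset in the unit ball.

1. If $X$ is $\lambda$-bounded, then $F(X)=\sum_{x\in X}x$.
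2. For every $k$, and every $X'$ obtained from $X$ by adding at most $k$ vectors of the unit ball,
$$\|F(X')-F(X)\|\le\Delta(k):=\min\Big\{\Big(1+\tfrac1{\sqrt2}\Big)k,\ \sqrt{8k\lambda}\Big\}.$$

We first record the consequence for training.

> **Algorithm 1: DP-SGD with spectral clipping.** At each of $T$ steps:
> 1. Draw a Poisson batch with rate $p$, and let $X$ be its clipped gradients.
> 2. Release $F(X)+\mathcal N(0,\sigma^2I)$.
> 3. Update the model using the released vectors.

**Corollary 3.3.** For every loss, every update rule and every $k$, Algorithm 1 is $k$-dominated by
$$\mathcal N(0,\sigma^2)^{\otimes T}\quad\text{and}\quad\mathcal N\big(\Delta(B(k,p)),\sigma^2\big)^{\otimes T}.$$

**Proof:** Fix the past, and condition on the part $X$ of the batch that comes from the smaller dataset. The number of additional examples sampled is stochastically dominated by $B(k,p)$. As $\Delta$ is nondecreasing, Theorem 3.2 shows that $\|F(X')-F(X)\|$ is stochastically dominated by $\Delta(B(k,p))$. Subtract $F(X)$ and apply Lemma 2.4. Joint convexity of $H_a$ removes the conditioning, and Lemma 2.5 composes the steps. ∎

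**Proof of Theorem 3.2:** Part 1 was shown after (2). For part 2, fix a unit vector $v$. By Cauchy–Schwarz, $w_i'\le1$ and $A\succ0$, the old points contribute
$$\sum_{i\in X}(w_i'-w_i)\langle x_i,v\rangle\le\sqrt E\,\Big(\sum_{i\in X}w_iw_i'\langle x_i,v\rangle^2\Big)^{1/2}\le\sqrt{2\lambda E}\le\min\Big\{\frac k{\sqrt2},\sqrt{2k\lambda}\Big\}.$$
The new points contribute $\sum_{i\in X'\setminus X}w_i'\langle x_i,v\rangle$, which is at most $k$. By Cauchy–Schwarz and $A'\succ0$, it is also at most $\sqrt{2k\lambda}$. Add the two contributions. ∎

**Remark 1 (Tightness).** Any aggregator satisfying part 1 has sensitivity at least $\omega(k)$ for groups of size $k$. To see this, compare the empty set with $k$ copies of a vector of length $\min\{1,\sqrt{\lambda/k}\}$. Since $\Delta(k)\le\sqrt8\,\omega(k)$, the single map $F$ is within a factor $\sqrt8$ of optimal at every $k$.

**From second moment to covariance.** A $\lambda$-bounded family has $\|\bar x\|^2\le\lambda/n$, so Theorem 3.2 helps only when the mean gradient is small. The next theorem removes this restriction. Its proof applies Lemma 3.1 to pairwise differences and is deferred to Appendix A.1. Set $c_0=1/2000$.

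**Theorem 3.4.** Let $1\le\lambda\le n$. There are a vector-valued map $G$ with $\|G\|\le n$, and a score $V\ge0$, defined on all $n$-tuples from the unit ball, with the following properties. Here $X,X'$ are any two tuples that differ in at most $k$ positions.

1. If $X$ has scatter at most $\lambda$, then $G(X)=\sum_i x_i$ and $V(X)=0$.
2. Always, $\|G(X)-G(X')\|\le Ck$ and $|V(X)-V(X')|\le k$.
3. If $V(X)\le c_0n$ and $k\le c_0n$, then $\|G(X)-G(X')\|\le C\omega(k)$.

Some condition on $X$ is necessary in part 3. A constant tuple can be turned into its negative by a bounded number of changes of size $c_0n$, and this moves $G$ by up to $2n$. In Section 5 we test the condition privately.

**Comparison with earlier work.** Theorem 3.2 is an extension theorem for a vector-valued function, of the kind studied for graph statistics in [21, 2]. Each of its two bounds is available separately. The plain sum gives $k$. Minty's theorem [20], which extends $\frac12$-Hölder maps from any metric space into Hilbert space, gives $O(\sqrt{k\lambda})$ but no efficient algorithm. It also bounds the individual sensitivity only by $O(\sqrt\lambda)$, which can be of order $\sqrt n$. The point of Theorem 3.2 is that one efficient map has both bounds.

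The closest technique is that of Kothari, Manurangsi and Velingker [15], who stabilize robust estimators with a strongly convex potential. Strong convexity gives square-root stability, like the bound $E\le k$. The bound $E\le k^2/(4\lambda)$, which makes the individual sensitivity constant, comes from the curvature of the barrier and appears to be new. Matrix barriers are familiar from sparsification [4].

Other private robust mean estimators privatize a filter, at a cost of order $d^{3/2}$ samples [17], or use sum-of-squares exponential mechanisms [12, 13]. They do not supply a statistic of bounded sensitivity that could replace the sum in DP-SGD. The stable filters of [24, 5] remove points that are individually far away, whereas our outliers may have ordinary length. Iverson et al. [14] study sensitivity to many changes around a typical Gaussian sample. Square-root group bounds also appear in [25] for batch clipping, where the noise is calibrated to a whole batch.

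## 4 Calculating the weights

Problem (1) is a determinant maximization problem. Interior-point methods solve it to additive error $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$ [26]. Only the Gram matrix $K$ of the batch is needed. Indeed, with $W=\operatorname{diag}(w)$, the determinant in (1) is a constant multiple of $\det(2\lambda I-W^{1/2}KW^{1/2})$. If $K\preceq\lambda I$, no optimization is needed at all.

With unit masses the objective is $1$-strongly concave. A feasible $\zeta$-optimal point $\hat w$ therefore satisfies $\|\hat w-w\|\le\sqrt{2\zeta}$, and it determines $F$ to within $\sqrt{2n\zeta}$. Using $\hat w$ adds at most $2\sqrt{2n\zeta}$ to $\Delta(k)$ for $k\ge1$.

The maps $G$ and $V$ require one instance of (1) and one semidefinite program, each with $\binom n2$ variables. They too can be computed to any inverse-polynomial accuracy in polynomial time. We state all results for exact solutions. We have not optimized running times or the constants in Theorem 3.4, and we report no experiments.

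## 5 Optimal rates for convex optimization

Let $\Theta$ be a closed convex subset of the unit ball. Let $\ell(\cdot;x)$ be convex, with a fixed choice of subgradients $g(\theta;x)$ of norm at most $1$. Call a dataset $D^\circ$ of size $n$ *$\lambda$-diverse* if its subgradients have scatter at most $\lambda$ at every $\theta\in\Theta$. The *excess risk* of $\theta$ on $D^\circ$ is its average loss on $D^\circ$ minus the minimum over $\Theta$.

> **Algorithm 2.** The parameters are $\lambda\in[1,n]$, $\nu\ge1$ and $\delta\in(0,\frac12]$. Set
> $$T=n^2,\qquad\sigma=\nu\sqrt T,\qquad\gamma=\frac2{\sqrt{T(1+d\sigma^2/n^2)}},\qquad b=\frac{c_0n}{16\log(2n(T+1)/\delta)}.$$
> Fix $\theta_1\in\Theta$ and draw a secret threshold $\tau=c_0n/2+\mathrm{Lap}(b)$. For $t=1,\dots,T$:
> 1. Let $X_t$ be the $n$ clipped gradients at $\theta_t$.
> 2. If $V(X_t)+\mathrm{Lap}(2b)\ge\tau$, halt and output $\theta_1$.
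> 3. Release $y_t=G(X_t)+\mathcal N(0,\sigma^2I)$. Let $\theta_{t+1}$ be the projection of $\theta_t-\gamma y_t/n$ onto $\Theta$.
>
> Output the average of $\theta_1,\dots,\theta_T$.

**Theorem 5.1.** Algorithm 2 has the following properties.

1. With no assumption on the data, and for every $k\le c_0n$, it is $(\epsilon_k,\delta,k)$-DP with
$$\epsilon_k=O\Big(\frac{\omega(k)\sqrt{\log(1/\delta)}}\nu+\frac{\omega(k)^2}{\nu^2}+\frac{k\log(n/\delta)}n\Big).$$
2. Suppose its input differs from a $\lambda$-diverse dataset $D^\circ$ in $j\le c_0n/5$ arbitrary examples. Then its expected excess risk on $D^\circ$ is $O\big((\nu\sqrt d+\omega(j))/n\big)$.

Taking $\nu=C\omega(k)\sqrt{\log(1/\delta)}/\epsilon$ gives the rate stated in the introduction. The lower bounds apply to all algorithms, whether or not they use gradients.

**Theorem 5.2.** Let $\ell(\theta;x)=-\langle\theta,x\rangle$, with $\theta$ and $x$ in the unit ball, and let $1\le\lambda\le n$.

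1. Suppose that $\lambda\ge n/d$, $d\ge C\log(2n)$, $k$ divides $n$, $\epsilon\le1$ and $\delta\le\epsilon^2/d$. Then every $(\epsilon,\delta,k)$-DP algorithm has expected excess risk
$$\Omega\Big(\min\Big\{1,\frac{\omega(k)\sqrt d}{n\epsilon}\Big\}\Big)$$
on some $\lambda$-diverse dataset.
2. For every algorithm and every $j\le n$, there are a $\lambda$-diverse $D^\circ$ and an input differing from it in $j$ examples for which the expected excess risk on $D^\circ$ is at least $\omega(j)/n$.

Both proofs are in Appendix A. To compare the theorems, fix $\nu$ so that $\nu\sqrt d/n$ is below a small constant. In the range of Theorem 5.2, any algorithm with the accuracy guarantee of Algorithm 2 has $\epsilon=\Omega(\omega(k)/\nu)$ for groups of size $k$. Algorithm 2 meets this within $O(\sqrt{\log(1/\delta)})$ at every $k$ for which the first term of $\epsilon_k$ dominates.

## 6 Applications and Implications

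**Unit of privacy:** Mahloujifar et al. [19] propose training once with a small unit, such as a sentence, and deriving guarantees for larger units by group privacy. Theorems 5.1 and 5.2 show that, in their setting, this can be nearly as good as designing an algorithm for each group size. User-level methods [16, 18] obtain square-root savings from a known partition into users and independence of each user's examples. Our guarantee covers all subsets, so the units may overlap or be unknown. When $\lambda=O(1)$, the largest group protected at a given noise level is roughly the square of the one protected by ordinary noisy gradient descent, up to the cap $k\lesssim\epsilon n/\log(n/\delta)$.

**Role of sub-sampling:** Suppose that the $n$ clipped gradients of the full dataset are $\lambda_0$-bounded at every $\theta$. Apply the matrix Chernoff bound [23] in their span. It shows that a batch fails to be $\lambda$-bounded with probability at most $n(ep\lambda_0/\lambda)^\lambda$, for $\lambda\ge ep\lambda_0$. So with
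$$\lambda=\max\{2ep\lambda_0,\ \log_2(nT/\beta)\},$$
Algorithm 1 coincides on this dataset with ordinary DP-SGD, except with probability $\beta$.

Write $\mu=p\sqrt T/\sigma$. By the chain rule, convexity and Theorem 3.2, the KL divergence between runs on *any* two datasets differing by $k$ added examples is at most
$$\frac{T\,\mathbb E\,\Delta(B(k,p))^2}{2\sigma^2}\le\frac{4\lambda kpT}{\sigma^2}=O\Big(\mu^2k\Big(\lambda_0+\frac{\log(nT/\beta)}p\Big)\Big).$$
For ordinary DP-SGD the worst case is at least $\mu^2k^2/2$. Thus quadratic growth in $k$ becomes linear, and at fixed $\mu$ our bound improves with larger batches.

**Robustness and DP:** Suppose that $n$ points in the unit ball have empirical covariance at most $sI$, where $1/n\le s\le1$, and that a fraction $\eta\le c_0$ of them is replaced. Apply the Gaussian mechanism to $G/n$ with $\lambda=ns$. For $\epsilon\le1$, Theorem 3.4 shows that this is $(\epsilon,\delta)$-DP and estimates the clean empirical mean with expected error
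$$O\Big(\min\{\eta,\sqrt{\eta s}\}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big).$$
The first term is the optimal non-private robust error. The second is the error of the non-robust Gaussian mechanism. There is no cross term, and no relation between $n$ and $d$ is required.

## A Deferred proofs

### A.1 Proof of Theorem 3.4

**Construction.** Put $\Lambda=n\lambda/4$ and $z_{ij}=(x_i-x_j)/2$ for $i<j$. These vectors lie in the unit ball, and
$$\sum_{i<j}z_{ij}z_{ij}^\top=\frac n4\sum_i(x_i-\bar x)(x_i-\bar x)^\top.\tag{3}$$
Let $w_{ij}$ be their spectral clipping weights at level $\Lambda$. Set $w_{ji}=w_{ij}$ and $w_{ii}=1$. Following the idea of FriendlyCore [24], we keep the points that are compatible with most others:
$$f_i=\frac1n\sum_j(1-w_{ij}),\qquad u_i=\min\{1,(2-6f_i)_+\},\qquad U=\sum_iu_i,\qquad m=\frac1U\sum_iu_ix_i.$$
Define
$$V(X)=\min\Big\{\frac1n\sum_{i<j}(1-a_{ij}):\ 0\le a_{ij}\le1,\ \sum_{i<j}a_{ij}z_{ij}z_{ij}^\top\preceq\Lambda I\Big\}.$$
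Call $X$ *safe* if $V(X)\le3c_0n$. Let $\chi$ equal $1$ on $[0,2c_0n]$, equal $0$ on $[3c_0n,\infty)$, and be linear in between. Set $G(X)=\chi(V(X))\,nm$ if $X$ is safe, and $G(X)=0$ otherwise. Step 1 shows that $U>0$ on safe inputs.

Part 1 follows from (3), since in that case all the weights equal $1$. Changing $k$ points affects at most $kn$ pairs. Setting $a_{ij}=0$ on those pairs shows that $|V(X)-V(X')|\le k$.

**Step 1: a safe input keeps most of its points.** Let $a$ attain $V=V(X)$. Split each $z_{ij}$ into two copies with masses $a_{ij}$ and $1-a_{ij}$, discarding copies of mass zero. By (2), both copies receive the weight $w_{ij}$. The first copies on their own would all receive weight $1$, and the second copies have total mass $nV$. Lemma 3.1 therefore gives $\sum_{i<j}a_{ij}(1-w_{ij})^2\le nV$.

Also $\sum_{i<j}(1-a_{ij})(1-w_{ij})^2\le nV$. Hence
$$\sum_if_i^2\le\frac2n\sum_{i<j}(1-w_{ij})^2\le4V.$$
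If $u_i<1$ then $f_i>1/6$, so there are at most $144V$ such indices. For safe $X$ this is at most $n/4$. In particular $U\ge3n/4$.

**Step 2: the kept points have small scatter.** Let $X$ be safe, let $K=\{i:u_i>0\}$, and fix a unit vector $v$. Put $q_i=\sum_lw_{il}\langle x_i-x_l,v\rangle^2$. The constraint $A\succ0$ gives $\sum_iq_i\le16\Lambda=4n\lambda$.

For $i,j\in K$ we have $\sum_l\min\{w_{il},w_{jl}\}\ge n(1-f_i-f_j)\ge n/3$. Multiply the inequality
$$\langle x_i-x_j,v\rangle^2\le2\langle x_i-x_l,v\rangle^2+2\langle x_j-x_l,v\rangle^2$$
by $\min\{w_{il},w_{jl}\}$ and sum over $l$. This gives $\langle x_i-x_j,v\rangle^2\le6(q_i+q_j)/n$. Averaging over $j$ with weights $u_j/U$ gives $\langle x_i-m,v\rangle^2\le6q_i/n+24\lambda/U$. Therefore
$$\sum_{i\in K}\langle x_i-m,v\rangle^2\le56\lambda.\tag{4}$$

**Step 3: the weights $u_i$ are stable.** Let $X,X'$ be safe and agree outside a set $J$ of $k\le n/4$ indices. Put
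$$\kappa=\min\{k,k^2/\lambda\}=\omega(k)^2/\lambda.$$
Both families of pairs are obtained from the family of pairs disjoint from $J$ by adding at most $kn$ vectors. Two applications of Lemma 3.1 and the triangle inequality give
$$\sum_{i<j,\ i,j\notin J}(w_{ij}-w_{ij}')^2\le4\min\Big\{kn,\frac{k^2n^2}{4\Lambda}\Big\}=4n\kappa.$$
For $i\notin J$ we have $|f_i-f_i'|\le\frac1n\sum_{j\notin J}|w_{ij}-w_{ij}'|+\frac kn$. Since $k^2/n\le\kappa$, it follows that
$$\sum_{i\notin J}(f_i-f_i')^2\le16\kappa+\frac{2k^2}n\le18\kappa,\qquad\sum_{i\notin J}(u_i-u_i')^2\le648\kappa.\tag{5}$$

**Step 4: the mean is stable.** By Step 1, $(K\cap K')\setminus J$ has at least $n/4$ elements. Applying (4) to both inputs on these indices gives $\langle m-m',v\rangle^2=O(\lambda/n)$. Consequently
$$\sum_{i\in K}\langle x_i-m,v\rangle^2+\sum_{i\in K'}\langle x_i'-m,v\rangle^2=O(\lambda).\tag{6}$$
Since $\sum_iu_i(x_i-m)=0$, we can write
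$$U'(m'-m)=\sum_{i\notin J}(u_i'-u_i)(x_i-m)+\sum_{i\in J}u_i'(x_i'-m)-\sum_{i\in J}u_i(x_i-m).$$
Take the inner product with $v$. The first sum is supported on $K\cup K'$, so by (5), (6) and Cauchy–Schwarz it contributes $O(\sqrt{\kappa\lambda})=O(\omega(k))$. Each of the other two sums contributes at most $2k$, and by (6) also $O(\sqrt{k\lambda})$. Since $U'\ge3n/4$,
$$n\|m-m'\|=O(\omega(k)).\tag{7}$$

**Conclusion.** In part 3, both scores are at most $2c_0n$. So $\chi=1$ on both inputs, and (7) applies.

For part 2 it suffices to treat $k=1$, and we may assume $n\ge4$ because $\|G\|\le n$. If both inputs are safe, then
$$\|G(X)-G(X')\|\le n\|m-m'\|+n\,|\chi(V(X))-\chi(V(X'))|\le O(1)+1/c_0.$$
If $X$ is unsafe, then $G(X)=0$ and $\chi(V(X'))\le1/(c_0n)$, so $\|G(X')\|\le1/c_0$. ∎

### A.2 Proof of Theorem 5.1

Let $\mathcal E$ be the event that all $T+1$ Laplace variables have magnitude at most $c_0n/8$. By the choice of $b$, it fails with probability at most $\delta/(2n)$. On $\mathcal E$, every step that passes the test has $V(X_t)\le c_0n$, and every step with $V(X_t)\le c_0n/5$ passes.

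**Privacy.** Fix $k$-neighboring $D,D'$. A transcript consists of the released vectors and the halting time. It determines the iterates, and hence the tuples $X_t,X_t'$ for the two datasets. Its density under $D$ is a product of Gaussian densities, times the probability that the test has the given halting time on the scores $V(X_t)$.

The test is the AboveThreshold mechanism [9, Theorem 3.23]. If two score sequences differ by at most $k$ in each entry, then the probabilities of any halting time, or of never halting, differ by a factor of at most $e^{2k/b}$. Write $e_t=G(X_t)-G(X_t')$ and $\zeta_t=y_t-G(X_t)$. The log-likelihood ratio of the transcript is then at most
$$\frac{2k}b+\sum_{t\text{ released}}\Big(\frac{\langle\zeta_t,e_t\rangle}{\sigma^2}+\frac{\|e_t\|^2}{2\sigma^2}\Big).$$

Consider the run on $D$. Let $\tilde e_t=e_t$ if step $t$ is released and $V(X_t)\le c_0n$, and let $\tilde e_t=0$ otherwise. On $\mathcal E$, replacing $e_t$ by $\tilde e_t$ does not change the sum. By Theorem 3.4, $\|\tilde e_t\|\le C\omega(k)$. Moreover, $\tilde e_t$ is determined before $\zeta_t\sim\mathcal N(0,\sigma^2I)$ is drawn.

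Hence $\sum_t\langle\zeta_t,\tilde e_t\rangle/\sigma^2$ is sub-Gaussian with variance proxy $\mu_k^2$, where $\mu_k=C\omega(k)/\nu$. With probability at least $1-\delta$, the log-likelihood ratio is therefore at most
$$\frac{2k}b+\frac{\mu_k^2}2+\mu_k\sqrt{2\log(2/\delta)}.$$
This implies part 1.

**Accuracy.** Let $X_t^\circ$ be the gradients of $D^\circ$ at $\theta_t$. By Theorem 3.4,
$$V(X_t)\le j,\qquad\Big\|G(X_t)-\sum_{x\in X_t^\circ}x\Big\|\le C\omega(j).$$
On $\mathcal E$ the algorithm does not halt early. The excess risk is always at most $2$, so deleting the test changes its expectation by at most $1/n$.

Without the test, let $\theta^*$ be a minimizer for $D^\circ$. We have $\mathbb E\|y_t/n\|^2\le1+d\sigma^2/n^2$. Telescoping $\|\theta_t-\theta^*\|^2$ in the usual way gives
$$\frac1T\sum_t\mathbb E\Big\langle\frac{G(X_t)}n,\theta_t-\theta^*\Big\rangle\le\frac2{\gamma T}+\frac\gamma2\Big(1+\frac{d\sigma^2}{n^2}\Big)\le\frac{2(1+\nu\sqrt d)}n.$$
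Replacing $G(X_t)/n$ by the clean average subgradient adds at most $2C\omega(j)/n$. Convexity completes the proof. ∎

### A.3 Proof of Theorem 5.2

**Part 1.** We use the fingerprinting method [6, 10] with linear losses, as in [3]. The instance is scaled so that its scatter is small.

*The instance.* Put $c=1/30$, $N=n/k$, and
$$r=c\min\{1,\sqrt{\lambda/k}\},\qquad Q_0=c\min\{\sqrt d/\epsilon,\ N/r\}.$$
Then $rk=c\,\omega(k)$, and $Q_0\ge1$ because $d$ is large. We choose $M$ and $\alpha$ as follows.

- If $Q_0^2\le N$, let $M=\lfloor Q_0^2\rfloor$ and $\alpha=0$.
- Otherwise let $M=N$, and choose $\alpha>0$ with $N(1+N\alpha^2)=Q_0^2$.

In both cases $Q:=\sqrt{M(1+M\alpha^2)}$ lies in $[Q_0/2,Q_0]$, and $r\alpha\le c$.

Draw $m\sim\mathcal N(0,\alpha^2I)$ and $\xi_1,\dots,\xi_M\sim\mathcal N(0,I)$ independently. The dataset has $k$ copies of each vector $r(m+\xi_i)/\sqrt d$, projected onto the unit ball. Any remaining examples are zero, and there are such examples only when $m=0$.

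Let $\mathcal E$ be the event that $\|m\|\le2\alpha\sqrt d$, that all $\|\xi_i\|\le2\sqrt d$, and that the matrix with rows $\xi_i$ has operator norm at most $\sqrt M+2\sqrt d$. By Gaussian concentration,
$$\Pr[\mathcal E^c]\le(N+2)e^{-d/2}\le1/400.$$
On $\mathcal E$ all the vectors have norm at most $4c$, so the projection does nothing. The scatter is at most the second moment about $rm/\sqrt d$, whose norm on $\mathcal E$ is at most
$$\frac{kr^2}d(\sqrt M+2\sqrt d)^2\le\frac{2r^2n}d+8kr^2\le10c^2\lambda\le\lambda.$$
So on $\mathcal E$ the dataset is $\lambda$-diverse. Its mean is $rkS/(n\sqrt d)$, where $S=\sum_i(m+\xi_i)\sim\mathcal N(0,Q^2I)$.

*Privacy bounds the correlation.* Let $\theta$ be the output, and let $\theta'$ be the output when $\xi_i$ is resampled. Put $Z=\langle\theta,\xi_i\rangle$ and $Z'=\langle\theta',\xi_i\rangle$. These two variables are $(\epsilon,\delta)$-indistinguishable. Each exceeds $t$ in magnitude with probability at most $d/t^2$, and $\int_0^\infty\min\{\delta,d/t^2\}\,dt=2\sqrt{\delta d}$. Integrating tail probabilities gives
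$$\mathbb EZ_+\le e^\epsilon\,\mathbb EZ'_++2\sqrt{\delta d},\qquad\mathbb EZ_-\ge e^{-\epsilon}\,\mathbb EZ'_--2\sqrt{\delta d}.$$
Since $\theta'$ is independent of $\xi_i$, we have $\mathbb EZ'_+=\mathbb EZ'_-\le1/\sqrt{2\pi}$. Hence $\mathbb EZ\le5\epsilon$.

The output depends on $m$ only through the vectors $m+\xi_i$. Given these vectors, $m$ has conditional mean $\alpha^2S/(1+M\alpha^2)$. As $\sum_i\xi_i=S-Mm$, we get
$$\mathbb E\langle\theta,S\rangle=(1+M\alpha^2)\sum_i\mathbb E\langle\theta,\xi_i\rangle\le5\epsilon Q^2\le Q\sqrt d/6.$$

*The excess risk.* We have $\mathbb E\|S\|\ge\sqrt{2/\pi}\,Q\sqrt d$. By Cauchy–Schwarz, $\mathbb E[\|S\|\mathbf 1_{\mathcal E^c}]\le Q\sqrt d/20$. Therefore
$$\mathbb E\big[(\|S\|-\langle\theta,S\rangle)\mathbf 1_{\mathcal E}\big]\ge\Big(\sqrt{2/\pi}-\frac16-\frac1{10}\Big)Q\sqrt d\ge\frac{Q\sqrt d}2.$$
The excess risk equals $\|\bar x\|-\langle\theta,\bar x\rangle$. So on some $\lambda$-diverse dataset its expectation is at least
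$$\frac{rkQ}{2n}=\Omega\Big(\min\Big\{1,\frac{\omega(k)\sqrt d}{n\epsilon}\Big\}\Big).$$

**Part 2.** Assume $j\ge1$, and fix a vector $v$ of length $\min\{1,\sqrt{\lambda/j}\}$. Let $D_\pm$ consist of $j$ copies of $\pm v$ and $n-j$ zeros. Both datasets are $\lambda$-diverse, and both differ from the all-zero input in $j$ examples. For any output $\theta$, the excess risks on $D_+$ and $D_-$ sum to $2j\|v\|/n=2\omega(j)/n$. On the all-zero input, one of them therefore has expectation at least $\omega(j)/n$. ∎
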